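# Joint Scoring Rules with Misaligned Predictors: Two Score-Seekers Are Enough

Claude

*Autonomous unpublished manuscript*

## Abstract

Zero-sum competition lets a principal use conditional predictions to take their best action, provided every predictor cares only about its score. One predictor with other goals can defeat it. We determine how much harm such predictors can do over a sequence of decisions.

We give a joint scoring rule for $n$ predictors that needs only two of them to be *score-seeking*. This means that their total expected regret, compared with reporting the true distributions, stays within a known allowance $R$. The two are not identified and need not be honest. The other $n-2$ may collude and report arbitrarily. With probability $1-\delta$, the squared suboptimality of the actions taken, summed over all time, is $O(n(R+\log(n/\delta)))$, however many actions there are. The rule has bounded scores and uses no utility function.

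For $n\ge4$ and $\delta\le\min\{1/8,1/n\}$, this bound is optimal up to a constant among mechanisms with bounded scores. When $R>0$ and preferences are unrestricted, one score-seeker gives no bound independent of the number of actions.

Finally, consider a single decision with at most $k$ arbitrary predictors among $n\ge2k+2$, where the rest know the truth and reason by backward induction. We show that $k+1$ rounds of public reports prevent all harm, and that $k$ rounds cannot do so in every equilibrium.

## 1 Introduction

One way to use a powerful AI system without letting it act is to ask what would follow from each available action. Only the prediction for the chosen action can be checked, so a predictor paid for accuracy has a reason to steer the choice (Othman and Sandholm, 2010). Hudson (2025) removed this incentive by scoring several predictors against each other. If all of them know the truth and maximize their scores, every equilibrium leads to the best action.

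The purpose of that result is to make untrusted systems safe to use. Yet it trusts every system to have the intended goal. A predictor that is willing to lose score can attack in three ways:

1. It can overstate a bad action, so that the action is taken.
2. It can understate the best action. If the lie succeeds, it is never tested.
3. It can predict poorly on purpose for an action it favors. Under relative scoring, this pays the other predictors to steer toward that action.

The third attack is a bribe, and it separates this problem from ordinary learning with unreliable experts. We cannot wait for an honest expert to build a good record, because there may be no honest expert. Whether the well-behaved predictors tell the truth depends on what the others offer them.

### 1.1 Our Contribution

We show that competition can survive even when almost every predictor is hostile. Our primary result, Theorem 3, concerns an arbitrary sequence of decisions. It assumes only that two unidentified predictors have regret at most $R$ against reporting the truth, where the principal knows $R$. With high probability, the principal then makes only a bounded number of significantly bad decisions over an infinite horizon. No equilibrium assumption is used, and the principal only takes actions that some predictor reports to be best. If all predictors play an equilibrium of each decision, the same rule makes no mistakes.

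Two lower bounds cover all mechanisms with bounded scores. Theorem 5 matches our bound up to a constant when $n\ge4$ and $\delta\le\min\{1/8,1/n\}$. Theorem 6 shows that, for general preferences and $R>0$, two score-seekers cannot be replaced by one.

Some decisions are too important to allow any mistakes. Preventing all of them requires a majority of well-behaved predictors. Suppose at most $k$ of $n\ge2k+2$ predictors are arbitrary, and the rest know the truth and use backward induction. Theorems 7 and 8 show that exactly $k+1$ rounds of public reports are needed.

### 1.2 Related Work

The closest work is Hudson (2025), from which we take the model, relative scoring, and the random-max and disagreement-seeking decision rules. Hudson, Sosis and Petrov (2026) use joint scoring to elicit which outcomes matter. Babichenko (2026) studies zero-sum tests of which of two agents is better informed. In all three papers, every agent pursues the reward it is offered. Boutilier (2012) allows an expert to have a stake in the decision, and offsets it using knowledge of that stake.

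Chen et al. (2011) obtain honesty from one predictor by randomizing over all actions. With bounded scores, this incentive vanishes as the number of actions grows. Oesterheld and Conitzer (2020) pay the predictor a share of the principal's utility, which must therefore be specified.

Bandit algorithms can compete with the best of many advisors (Auer et al., 2002; Agarwal et al., 2012; Oesterheld, Demski and Conitzer, 2023). They use numerical rewards and do not model the advisors' incentives. Our eligibility test and the variance bound behind it follow Agarwal et al., and our weights use the exponential weighting of Vovk (1990) and Littlestone and Warmuth (1994). The $n\log(1/\delta)$ part of our lower bound is a standard change of measure (Lai and Robbins, 1985). Roughgarden and Schrijvers (2017) and Frongillo et al. (2021) treat strategic experts whose reports do not affect outcomes. Guo and Kong (2025) mix adversarial experts with experts assumed to be truthful.

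Mixtures of rational and faulty agents appear in Eliaz (2002) and Abraham et al. (2006). Our multi-round mechanism borrows the use of later stages to remove bad equilibria from Moore and Repullo (1988). Its requirement of one more dissenter per round echoes Dolev and Strong (1983). Its round bound resembles that of Fischer and Lynch (1982) for Byzantine agreement, but has a different cause. Our messages are public, so the obstacle lies entirely in incentives.

## 2 Background and Definitions

A principal faces decisions $t=1,2,\dots$ with the help of $n$ agents. Each decision consists of:

- a finite set of actions $\mathcal A$ and a finite set of outcomes $\mathcal O$;
- complete and transitive preferences $\succsim$ over $\Delta(\mathcal O)$;
- true conditional distributions $q\in\Delta(\mathcal O)^{\mathcal A}$.

All of these may vary with $t$ and may be chosen adversarially given the history. We usually omit the index $t$.

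The agents simultaneously submit reports $p_i\in\Delta(\mathcal O)^{\mathcal A}$, possibly at random. A *mechanism* sees the history, the reports, and everything about the decision except $q$. It selects an action $a$, possibly using fresh randomness. Conditional on everything so far, the outcome has distribution $q_a$. Each agent then receives a score in $[-1,1]$.

Let $a_i$ be the action with the most preferred prediction in $p_i$, and let $a^*$ be the best action under $q$. Ties are broken by a fixed order on actions.

We use the distance $d(p,p')=\|p-p'\|_2/\sqrt2$, which lies in $[0,1]$. For binary outcomes it is the difference in success probabilities. The *base score* is the Brier score $s(p,o)=1-d(p,\mathbf 1_o)^2$, where $\mathbf 1_o$ is the point mass on $o$. Agent $i$'s *error* on action $a$ is
$$e_i(a)=d(p_{i,a},q_a)^2 .$$
This equals the expected base score lost by reporting $p_{i,a}$ in place of $q_a$.

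The *gap* of an action measures how far the truth must move for that action to be as good as $a^*$:
$$\rho(a)=\inf\{\epsilon:\ \exists\, p\succsim p' \text{ with } d(p,q_a)\le\epsilon,\ d(p',q_{a^*})\le\epsilon\}.$$
We write $\rho_t\in[0,1]$ for the gap of the action taken at decision $t$. If preferences are represented by a $\Lambda$-Lipschitz utility, the utility lost is at most $2\Lambda\rho_t$. Expected utility with values in $[0,1]$ has $\Lambda\le\sqrt{|\mathcal O|/2}$.

Let $U_i(p)$ be agent $i$'s expected score at the current decision when the reports are $p$. Let $\mathbb E_t$ denote expectation given the history and the current decision, including $q$. Agent $i$'s *regret* at decision $t$ is
$$r_{i,t}=\mathbb E_t\big[U_i(q,p_{-i})-U_i(p)\big].$$
The principal fixes allowances $0\le R_1\le R_2\le\cdots$, and we write $R$ when they are constant.

**Condition 1.** *Agent $i$ is score-seeking through $T$ if $\sum_{t\le T'}r_{i,t}\le R_{T'}$ for every $T'\le T$.*

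A score-seeker may lie whenever lying pays, and may accept any bribe offered through the current score. Several kinds of agent meet the condition:

- An agent that sees the history and $q$, and best responds at each decision, meets it with $R=0$.
- A learning agent meets it if $R_T$ bounds its regret against the truth.
- A far-sighted agent that sees the history and $q$ meets it with $R=1$, if it maximizes its expected total pay and decision $t$ is paid with weight $2^{-t^2}$. All later weights sum to at most $4^{-t}$ times the current one, so optimality gives $r_{i,t}\le2\cdot4^{-t}$.

## 3 Theoretical Results

Hudson's zero-sum rule pays each agent its base score minus the average base score of the others. The random-max decision rule draws an agent $i$ and takes $a_i$.

To see the problem of bribery, take three agents and two actions with success probabilities $(0.6,0.4)$. Suppose the principal already knows to ignore agent 3, and follows agent 1 or agent 2 at random. Agent 3 reports $(0.6,0)$. It is then an equilibrium for the other two to report $(0.3,0.4)$. Each earns $0.08$ when the worse action is taken, and could earn at most $0.045$ from the better one. Both are perfectly accurate on every prediction that is ever tested.

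A robust rule must therefore limit what bad predictions can pay. It must also keep paying agents to expose bad predictions about $a^*$. The following mechanism does both. Fix $\delta\in(0,1)$ and set
$$b=\log\frac{(n+1)^2}{\delta},\qquad \theta_t=48R_t+660b .$$

**The track-record mechanism.** At decision $t$:

1. An agent is *eligible* if its total base score on earlier decisions is within $\theta_t$ of the highest such total. Let $N_t$ be the set of eligible agents.
2. After the reports are made, draw a *leader* $L$ uniformly from $N_t$ and take the action $a=a_L$.
3. For $j\ne i$, let $C_{ij}$ be agent $j$'s total base score on earlier decisions led by $i$. Set
$$w_{ij}=\frac{e^{C_{ij}/8}}{\sum_{l\ne i}e^{C_{il}/8}},\qquad v_{ij}=\frac{\mathbb 1\{j\in N_t\}}{12n}+\Big(1-\frac{|N_t\setminus\{i\}|}{12n}\Big)w_{ij}.$$
4. After outcome $o$, pay every agent, eligible or not,
$$S_i=\gamma_i\Big(s(p_{i,a},o)-\sum_{j\ne i}v_{ij}\,s(p_{j,a},o)\Big),$$
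where $\gamma_i=1/4$ for the leader and $\gamma_i=1$ for everyone else.

The weights $v_{ij}$ sum to one over $j\neq i$, so scores lie in $[-1,1]$. The principal's only task is to choose their favorite action from one report.

The analysis uses the following totals, with sums over $t\le T$:
$$F_i=\sum_t\mathbb E_t\big[\mathbb 1\{L\ne i\}e_i(a_L)\big],\qquad D_i=\sum_t\mathbb E_t\big[\mathbb 1\{L=i\}e_i(a_i)\big],\qquad E_i=F_i+D_i,$$
$$V_i=\sum_t\mathbb E_t\Big[\mathbb 1\{L=i\}\sum_{j\ne i}v_{ij}e_j(a_i)\Big],\qquad H_i=\sum_t\mathbb E_t\Big[\mathbb 1\{L=i\}\sum_{j\ne i}v_{ij}e_j(a^*)\Big],$$
$$G_i=\sum_t\mathbb 1\{i\in N_t\}\,\mathbb E_t[e_i(a_L)],\qquad X_i=\sum_t\big(s(q_{a_L},o)-s(p_{i,a_L},o)\big).$$

The totals $F_i$, $D_i$ and $G_i$ are agent $i$'s errors while following, while leading, and while eligible. The total $V_i$ measures the errors of others that $i$ profits from as leader, including bribes. The total $H_i$ measures those it would have profited from by leading honestly. Finally, $X_i-X_j$ is the amount by which $i$ trails $j$ in base score.

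We need two lemmas. Proofs omitted from this section are in Appendix A.

**Lemma 1.** *Under the track-record mechanism, $\sum_{t\le T}r_{i,t}=F_i+\frac14(D_i+H_i-V_i)$.*

**Lemma 2.** *Whatever the agents do, with probability at least $1-\delta$ the following hold for all $T$, all agents $i,j$, and all $i'\ne i$:*

(a) $X_i-X_j\le\frac32E_i+16b$;

(b) $G_j\le3E_i+2\theta_T+33b$;

(c) $V_i\le3F_{i'}+\frac14E_i+\frac16\theta_T+51b$;

(d) $\sum_{t\le T}\rho_t^2\le\frac32\sum_{t\le T}\mathbb E_t[\rho_t^2]+8b$.

Part (c) limits bribery. Apart from a fraction of its own errors and of the threshold, a leader can collect much only if *every* other agent is making errors as a follower.

**Theorem 3.** *Let $n\ge2$. Under the track-record mechanism, with probability at least $1-\delta$, the following holds for all $T$. If some two agents are score-seeking through $T$, then*
$$\sum_{t\le T}\rho_t^2\ \le\ 16\,n\,\theta_T\ =\ O\Big(n\Big(R_T+\log\frac n\delta\Big)\Big).$$

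*Proof.* Work on the event in Lemma 2. Let $i$ and $i'$ be score-seeking through $T$. Write $E=E_i+E_{i'}$, and define $F$, $D$ and $H$ in the same way.

First, we bound the errors of these two agents. Lemma 1, Condition 1 and Lemma 2(c) give
$$4F_i+D_i+H_i\le4R_T+3F_{i'}+\tfrac14E_i+\tfrac16\theta_T+51b.$$
Add the same inequality with $i$ and $i'$ exchanged, and subtract $3F+\frac14E$ from both sides. Since $E=F+D$,
$$\tfrac34E+H\ \le\ 8R_T+\tfrac13\theta_T+102b\ =\ \tfrac12\theta_T-8b.\tag{1}$$

Next, we show that both agents stay eligible. By (1) and Lemma 2(a), neither trails any agent by more than $\frac32E+16b\le\theta_T\le\theta_{T+1}$. So both belong to $N_{T+1}$. The same argument applies at every earlier horizon, and everyone belongs to $N_1$. Hence $i,i'\in N_t$ for all $t\le T$.

Finally, we bound the gaps. Every agent $j$ has $p_{j,a_j}\succsim p_{j,a^*}$, so $\rho(a_j)^2\le e_j(a_j)+e_j(a^*)$. Therefore
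$$\sum_t\mathbb E_t[\rho_t^2]\le\sum_t\sum_{j\in N_t}\frac{\mathbb E_t[e_j(a_j)]}{|N_t|}+\sum_t\sum_{j\in N_t}\frac{\mathbb E_t[e_j(a^*)]}{|N_t|}.$$

The first double sum equals $\sum_jD_j$, which is at most $\sum_jG_j$. By (1), one of $E_i$ and $E_{i'}$ is at most $\theta_T/3$. Lemma 2(b) then gives $G_j\le4\theta_T$, so this sum is at most $4n\theta_T$.

For the second double sum, each of $i$ and $i'$ leads with probability $1/|N_t|$. Every $j\in N_t$ differs from at least one of them, and has weight at least $1/(12n)$ in that agent's score. The sum is therefore at most $12nH$, which is at most $6n\theta_T$ by (1).

By Lemma 2(d), $\sum_t\rho_t^2\le15n\theta_T+8b\le16n\theta_T$. $\square$

The reduced stake of the leader is what closes the first step. Each score-seeker can be bribed only in proportion to the other's errors, and those errors cost the pair more than the bribes return. The minimum weight $1/(12n)$ handles lies that are never tested. If an eligible agent keeps understating $a^*$, a score-seeker who fails to expose it keeps accumulating regret.

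For $\Lambda$-Lipschitz utilities, the theorem bounds the total utility lost by $8\Lambda\sqrt{n\theta_TT}$, using Cauchy–Schwarz. The average loss thus vanishes whenever $R_T=o(T)$. With a constant allowance, at most $64\Lambda^2n\theta_1/\epsilon^2$ decisions ever lose $\epsilon$ or more.

This robustness costs nothing when every agent behaves as Hudson assumes.

**Theorem 4.** *Let $n\ge2$. Under the track-record mechanism, honest reporting is a Nash equilibrium of each decision. If $r_{i,t}\le0$ for all $i$ and $t$, then almost surely $a^*$ is taken at every decision and every agent predicts it honestly.*

### 3.1 Lower Bounds

Theorem 3 seems generous to the adversaries, since it lets each of them use up a full allowance. No mechanism can avoid this, even one that is told the principal's utility function.

**Theorem 5.** *There is a universal constant $c>0$ with the following property. Let $n\ge4$, $R\ge0$ and $0<\delta\le1/8$. Suppose a mechanism ensures $\Pr(\sum_{t\geq1}\rho_t^2\le M)\ge1-\delta$ whenever some fixed pair of agents is always score-seeking with allowance $R$. Then*
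$$M\ge c\,n\big(R+\log(1/\delta)\big).$$
*This holds even with binary outcomes and a principal who maximizes the probability of success.*

The term $nR$ comes from incentives. To reward an agent for revealing a good action, a mechanism must be willing to test that agent's claim. A false claim looks the same as a true one until it is tested, so its cost to the agent is at most proportional to the chance of a test. Each adversary can therefore cause on the order of $R$ bad decisions while still passing for a score-seeker.

The need for a second score-seeker is also unavoidable.

**Theorem 6.** *Fix $n\ge1$, $R>0$, $\epsilon>0$ and $T$. For every mechanism, there are decisions with binary outcomes and $\lceil3T/\min\{R,\epsilon\}\rceil$ actions, and strategies for the agents, such that:*

- *agent 1 is score-seeking through $T$ with allowance $R$, and*
- *with probability at least $1-\epsilon$, $\rho_t=1/4$ for every $t\le T$.*

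The principal in this construction wants a success probability close to one half, as when choosing a well-balanced test question. These preferences are not of expected utility form, so paying the agent its realized utility is not an option. The theorem allows randomization, scores tailored to the preferences, and any use of the history.

### 3.2 Avoiding Every Mistake

We now consider a single decision, and allow several rounds of simultaneous public messages before the action is taken. At most $k$ agents are arbitrary. The others know $q$ and maximize their expected scores.

If $n\le2k$, mistakes cannot be ruled out. Two groups of at most $k$ agents can each behave as score maximizers would under a different truth. If $n\ge2k+1$, following the majority protects an honest consensus. However, it also protects a false consensus, since no single agent can get its objection tested. The following mechanism makes only the false consensus unravel.

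**The escalation mechanism.** Let $n\ge2k+2$. In round 1, every agent submits a report. If no report is shared by at least $n-k$ agents, a *trial* is called. Otherwise that report, $\bar p$, is the *incumbent*. Those who made it are *supporters*, and the rest are *dissenters*. After round $r$:

1. If there are more than $k$ dissenters, a trial is called.
2. If there are fewer than $r$ dissenters, the incumbent is *accepted*. The principal takes the best action under $\bar p$. Supporters score $0$ and dissenters score $-1$.
3. Otherwise there is another round. Each supporter may keep its report, or change it and become a dissenter. Dissenters make no further moves.

The process ends by round $k+1$. In a trial, the principal takes a uniformly random action $a$, and agent $i$ scores
$$\frac1{k+1}\sum_{r=1}^{k+1}s(p^r_{i,a},o)-s(m_{i,a},o).$$
Here $p_i^r$ is the report $i$ holds after round $r$, with reports frozen once the trial is called. The benchmark $m_i$ is the round-1 report shared by a strict majority of the other agents, or the uniform prediction if there is none.

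Agents need not agree about who is misaligned. Working backward from the last round, we call a move *rational* if it maximizes the agent's expected score under some belief of the following kind: in every later round, the agent itself and all but at most $k$ of the others make rational moves.

**Theorem 7.** *Let $n\ge2k+2$. Suppose that all but $f\le k$ agents know $q$ and make rational moves. Then the escalation mechanism accepts $q$ within $f+1$ rounds and takes $a^*$, whatever those $f$ agents do. When all agents maximize their scores, the rational moves form the unique subgame-perfect equilibrium.*

The principal thus learns the true prediction for every action. They must be able to commit to a trial, but never run one.

Call a mechanism *$k$-safe* if, for every $q$, it has a subgame-perfect equilibrium under which $a^*$ is taken with probability one however any $k$ agents deviate. We allow arbitrary message sets, and take mixed moves to have countable support.

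**Theorem 8.** *A $k$-safe mechanism with at most $k$ rounds has, for some decision with two actions, a subgame-perfect equilibrium in which $a^*$ is never taken.*

In particular, any one-round mechanism that takes $a^*$ in every equilibrium must sometimes let a single agent change the action.

## 4 Discussion

The safety of competing predictors does not require all of them, or even most of them, to have the intended goal. Two that seek score are enough to bound the total harm. A majority of at least $k+2$ informed score maximizers against $k$ others is enough to prevent it.

The model has limits. Agents affect outcomes only through the principal's action. The truth $q$ accounts for everything any agent knows, so an agent that is much less informed than an adversary may need a large allowance. Condition 1 also compares scores one decision at a time. A patient agent that is paid equally for all decisions might violate it in return for a later bribe, which is why our far-sighted example uses decreasing weights.

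Two gaps remain. We do not know whether the $\log n$ in Theorem 3 is needed when $\delta$ is constant, or whether Theorem 7 has an analogue for $n=2k+1$.

## Appendix A: Proofs

### Main Results

*Proof of Lemma 1.* The set $N_t$ and the weights are fixed before the current reports are made. If agent $l$ leads, then agent $i$'s expected score is
$$\gamma_i\Big(\sum_{j\ne i}v_{ij}e_j(a_l)-e_i(a_l)\Big).$$
Replace $p_i$ by $q$. If $l\ne i$, the action is unchanged and the expected score rises by $e_i(a_l)$. If $l=i$, the action becomes $a^*$ and the expected score rises by
$$\frac14\Big(e_i(a_i)+\sum_{j\ne i}v_{ij}e_j(a^*)-\sum_{j\ne i}v_{ij}e_j(a_i)\Big).$$
Averaging over the leader and the reports, and summing over $t$, gives the result. $\square$

*Proof of Lemma 2.* We use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever exceeds $e^b$ with probability at most $e^{-b}$.

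Let $y_t$ be determined by the end of decision $t$. Suppose that $|y_t|\le1$ and $\mathbb E_t[y_t^2]\le4\mu_t$, where $\mu_t=\mathbb E_t[y_t]$. Since $e^z\le1+z+z^2$ for $|z|\le1$,
$$\mathbb E_t[e^{-y_t/8}]\le1-\frac{\mu_t}{16},\qquad \mathbb E_t[e^{y_t/8}]\le1+\frac{3\mu_t}{16}.\tag{2}$$
So $\exp\sum_t(\mu_t/16-y_t/8)$ and $\exp\sum_t(y_t/8-3\mu_t/16)$ are supermartingales. Each of the following two inequalities therefore holds for all $T$, except with probability at most $e^{-b}$:
$$\frac12\sum_{t\le T}\mu_t-8b\ \le\ \sum_{t\le T}y_t\ \le\ \frac32\sum_{t\le T}\mu_t+8b.\tag{3}$$

Let $x_j$ be the increment of $X_j$, and write $a=a_L$. Then $|x_j|\le1$ and
$$x_j=\Big\langle p_{j,a}-q_a,\ \frac{p_{j,a}+q_a}2-\mathbf 1_o\Big\rangle.$$
Its mean over the outcome is $e_j(a)$. The second vector has norm at most $\sqrt2$, so $x_j^2\le4e_j(a)$. We may thus apply:

- both sides of (3) to $x_j$, for each $j$;
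- the right side to $\mathbb 1\{L=i\}x_j$, for each $i\ne j$;
- the right side to $\rho_t^2$.

We need one further event for each $i$. Let
$$X_{ij}=\sum_t\mathbb 1\{L=i\}x_j,\qquad \Phi_i=\sum_{j\ne i}e^{-X_{ij}/8},\qquad W_i=\sum_t\sum_{j\ne i}w_{ij}\,\mathbb E_t[\mathbb 1\{L=i\}x_j].$$
Over any initial set of decisions, $C_{ij}+X_{ij}$ does not depend on $j$. Hence $w_{ij}$ is the share of the $j$th term in $\Phi_i$ before the current decision. By (2), $\Phi_ie^{W_i/16}/(n-1)$ is a nonnegative supermartingale starting at $1$. We require that it never exceed $e^b$.

There are $2n+n(n-1)+1+n=(n+1)^2$ requirements, so all hold with probability at least $1-\delta$. Assume that they do. Parts (a) and (d) follow directly from (3), using $E_j\ge0$ for (a).

For (b), let $t\le T$ be the last decision at which $j$ is eligible. Writing horizons in parentheses, eligibility gives $X_j(t-1)\le X_i(t-1)+\theta_t$. By (3),
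$$G_j\le1+E_j(t-1)\le1+2X_j(t-1)+16b\le1+3E_i(t-1)+2\theta_t+32b.$$
Part (b) follows because $E_i$ and $\theta$ are nondecreasing and $b\ge1$.

For (c), use $\Phi_i\ge e^{-X_{ii'}/8}$ and $\log n\le b$ to obtain $W_i\le2X_{ii'}+32b$. Agent $i'$ is a follower whenever $i$ leads, so (3) gives $X_{ii'}\le\frac32F_{i'}+8b$. Thus $W_i\le3F_{i'}+48b$. Since $v_{ij}\le w_{ij}+\mathbb 1\{j\in N_t\}/(12n)$, part (b) gives
$$V_i\le W_i+\frac1{12n}\sum_jG_j\le3F_{i'}+48b+\frac{3E_i+2\theta_T+33b}{12},$$
which implies (c). $\square$

*Proof of Theorem 4.* If all other agents are honest, an agent's expected score is at most $0$, and honesty attains $0$. So honest reporting is an equilibrium.

For the second claim we use induction on $t$, with the hypothesis that all agents are eligible. Apply the identity in Lemma 1 to decision $t$ alone, and let the totals refer to that decision. Since $v_{ij}\le1$, we have $\sum_iV_i\le\sum_jF_j$. Summing the inequalities $r_{i,t}\le0$ therefore gives
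$$\sum_i(3F_i+D_i+H_i)\le0,$$
so every term is zero.

Every $v_{ij}$ is positive and every agent may lead. Hence, almost surely, each agent $j$ has $e_j(a_j)=e_j(a^*)=0$. Its report then ranks $a_j$ and $a^*$ as $q$ does, so $a_j=a^*$. All agents receive the same base score, and all remain eligible. $\square$

### Lower Bound Proofs

Outcomes are binary throughout this section. We begin with the attack on a single decision that produces the term $nR$.

**Lemma 9.** *Let $n\ge2$. Consider a safe action with success probability $1/2$ and a risky action with success probability $\omega\in\{0,1\}$, where the principal prefers success. For every mechanism and history, there are a value of $\omega$, randomized reports, and numbers $g_i\ge\max\{r_{i,t},0\}$ such that the probability $h$ of taking the wrong action satisfies*
$$h\ge n^{-4}\qquad\text{and}\qquad\sum_ig_i\le5h.$$

*Proof.* Restrict each agent to the two reports that are honest for $\omega=0$ and for $\omega=1$. For a profile $x\in\{0,1\}^n$ of these reports, let $\pi(x)$ be the probability of the risky action, and let $U_i(x,\omega)$ be agent $i$'s expected score. The value of $\omega$ matters only when the risky action is taken, so
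$$|U_i(x,1)-U_i(x,0)|\le2\pi(x).\tag{4}$$

Consider an auxiliary Bayesian game. Each agent privately draws an independent type $\tau_i\in\{0,1\}$, equal to $1$ with probability $\eta=n^{-3}$, and receives payoff $U_i(x,\tau_i)$. This game is finite, so it has an equilibrium. Our agents draw types and follow that equilibrium. Define
$$\bar\pi=\mathbb E[\pi(x)],\qquad \pi_i^\tau=\mathbb E[\pi(x)\mid\tau_i=\tau],\qquad u_i^\tau(\omega)=\mathbb E[U_i(x,\omega)\mid\tau_i=\tau].$$

The other agents' reports are independent of $\tau_i$. So $u_i^\omega(\omega)$ is the better of the expected scores of the two reports when the truth is $\omega$. Agent $i$'s regret is therefore at most
$$g_i=\Pr(\tau_i\ne\omega)\big(u_i^\omega(\omega)-u_i^{1-\omega}(\omega)\big)\ge0.$$
Optimality for the other type gives $u_i^\omega(1-\omega)\le u_i^{1-\omega}(1-\omega)$. Together with (4), this gives
$$g_i\le2\Pr(\tau_i\ne\omega)(\pi_i^0+\pi_i^1).$$
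Note also that $\bar\pi=(1-\eta)\pi_i^0+\eta\pi_i^1$ for every $i$.

If $\bar\pi\le n^{-4}$, choose $\omega=1$. Then $h=1-\bar\pi\ge1/2$ and $\pi_i^0+\pi_i^1\le\bar\pi/\eta\le1/n$. So $\sum_ig_i\le2\le4h$.

If $\bar\pi>n^{-4}$, choose $\omega=0$, so that $h=\bar\pi$. Let $Z=\sum_i\tau_i$. Since $\pi(x)Z\le\pi(x)+Z(Z-1)$,
$$\sum_i\eta\pi_i^1=\mathbb E[\pi(x)Z]\le\bar\pi+n^2\eta^2\le2\bar\pi.$$
Using $\pi_i^0\le2\bar\pi$, we get $\sum_ig_i\le4n\eta\bar\pi+4\bar\pi\le5h$. $\square$

*Proof of Theorem 5.* We may assume that $M$ is finite. First we show that $M=\Omega(n\log(1/\delta))$.

Let $J=\lfloor n/2\rfloor-1$, so that $J\ge n/5$, and use actions $0,1,\dots,J$. In world $0$, action $0$ succeeds with probability $1/2$ and every other action with probability $1/4$. World $j\geq1$ differs only in that action $j$ succeeds with probability $3/4$.

Form pairs of agents numbered $0,\dots,J$. Pair $j$ always reports world $j$, and any leftover agent reports world $0$. The reports are the same in every world, and in each world one pair has zero regret.

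Let $Y_j$ count the uses of action $j$ over all time, and let $m=\lfloor\log_3(1/(4\delta))\rfloor$. In world $j\ge1$, every other action has gap at least $1/8$. The guarantee therefore implies $\Pr_j(Y_j\le m)\le\delta$. Each use of action $j$ changes the likelihood ratio between worlds $0$ and $j$ by a factor of at most $3$, and nothing else changes it. Applying this at finite horizons and taking a limit,
$$\Pr\nolimits_0(Y_j\le m)\le3^m\delta\le1/4.$$
By Markov's inequality, with probability at least $1/2$ in world $0$, at least $J/2$ of these actions are used more than $m$ times. Each use has gap $1/8$, so
$$M\ge\frac J{128}\log_3\frac1{4\delta}=\Omega(n\log(1/\delta)).$$

Next we show that $M=\Omega(nR)$. If $nR<1280$, this follows from the bound just proved. Otherwise let $B=nR/40\ge32$.

Apply Lemma 9 at successive decisions until the sum of the values $h$ first reaches $B$. This takes a bounded number of decisions, and the sum ends at most $B+1\le2B$. The values $g_i$, summed over agents and decisions, then total at most $10B=nR/4$. So on every run, fewer than $n/4$ agents have a total above $R$. By averaging over pairs, there is a fixed pair whose totals are both at most $R$ with probability greater than $1/2$.

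The number of wrong actions minus the sum of the values $h$ is a stopped martingale with variance at most $2B$. By Chebyshev's inequality, there are fewer than $B/2$ wrong actions with probability at most $8/B\le1/4$. So with probability greater than $1/4$, the pair stays within $R$ and there are at least $B/2$ wrong actions.

Now modify the attack to stop early if its next step would take the total of either member above $R$. Once the attack stops, all agents report honestly forever. The pair is then always score-seeking, and the event above is unaffected. Each wrong action has gap $1/4$. Since $\delta<1/4$, we conclude that $M\ge B/32=nR/1280$. $\square$

*Proof of Theorem 6.* Let there be $K=\lceil3T/\min\{R,\epsilon\}\rceil$ actions. The principal prefers success probabilities closer to $1/2$. All agents other than agent 1 send a fixed report. Fix any history, and write $U(p;q)$ for agent 1's expected score from report $p$ when the truth is $q$.

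View each $z\in\{0,1\}^K$ as a truth under which every action has a certain outcome. Let $Q(z)=\sup_pU(p;z)$, and choose a report $p(z)$ that comes within $1/K$ of this value. Let $\pi_a(z)$ be the probability that this report leads to action $a$.

Let $z^a$ be $z$ with coordinate $a$ flipped, and let $q^{z,a}$ be $z$ with coordinate $a$ replaced by $1/2$. For every report $p$,
$$U(p;q^{z,a})=\tfrac12\big(U(p;z)+U(p;z^a)\big)\le\tfrac12\big(Q(z)+Q(z^a)\big).$$
Under the report $p(z)$, moving from $z$ to $q^{z,a}$ changes the observed outcome with probability $\pi_a(z)/2$. Scores lie in $[-1,1]$, so
$$U(p(z);q^{z,a})\ge Q(z)-1/K-\pi_a(z).$$

Let $g(z,a)=\sup_pU(p;q^{z,a})-U(p(z);q^{z,a})\ge0$. Draw $z$ and $a$ uniformly and independently. Then $z^a$ is uniform and $\mathbb E[\pi_a(z)]=1/K$, so $\mathbb E[g(z,a)]\le2/K$. Hence some $(z,a)$ has $g(z,a)+\pi_a(z)\le3/K$.

Make $q^{z,a}$ the truth and have agent 1 report $p(z)$. Its regret is at most $3/K$. The best action is $a$, which is taken with probability at most $3/K$, and every other action has gap $1/4$. Repeat this construction at each of the $T$ decisions. The total regret never exceeds $3T/K\le R$, and the probability of ever taking the best action is at most $3T/K\le\epsilon$. $\square$

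### Multi-Round Proofs

*Proof of Theorem 7.* Let $\bar e(p)$ be the average of $d(p_a,q_a)^2$ over actions, so that $\bar e(p)=0$ only when $p=q$. Agent $i$'s expected score in a trial is
$$\bar e(m_i)-\frac1{k+1}\sum_{r=1}^{k+1}\bar e(p_i^r).$$
If there is an incumbent, then $m_i=\bar p$ for every $i$, because $n-k-1>(n-1)/2$. We identify the rational moves by backward induction. In each case, the move we identify is strictly best whatever the other agents do in the current round.

First, suppose that $\bar p=q$ and round $r\ge2$ is being played. A supporter who keeps its report will, by induction, keep it in all later rounds. It scores $0$ in expectation whether or not there is a trial. A supporter who changes scores $-1$ on acceptance, and has a negative expected score in a trial. So the only rational move is to keep the report.

Next, suppose that $\bar p\ne q$ and round $r\ge2$ is being played. We claim that the only rational move for a supporter is to change to $q$. There are already at least $r-1$ dissenters, so changing prevents acceptance after round $r$. Either a trial is called at once, or round $r+1$ is played. In the latter case, by induction, all but at most $k$ supporters then change. This leaves at least $n-k>k$ dissenters, so a trial is called.

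Changing to $q$ therefore earns
$$\frac{k+2-r}{k+1}\,\bar e(\bar p)>0.$$
Any other move earns at most $0$ on acceptance. It also earns strictly less than this amount in a trial, because its round-$r$ report has positive error. This proves the claim.

Finally, consider round 1, and fix the other agents' reports. These determine $m_i$. Reporting $q$ earns exactly $\bar e(m_i)\geq0$ in each of the three possible cases:

- If there is no incumbent, a trial is called at once.
- If the incumbent is $q$, the agent scores $0=\bar e(m_i)$.
- If the incumbent is not $q$, the agent's dissent prevents acceptance after round 1, and a trial follows as above.

A report $p\ne q$ earns strictly less than $\bar e(m_i)$ in a trial. On acceptance, it earns $-1$ as a dissenter or $0$ as a supporter. In the latter case $m_i=p$, so $\bar e(m_i)>0$. Hence the only rational move is to report $q$.

It follows that at least $n-f$ agents report $q$ and never change. The incumbent is $q$, and there are never more than $f$ dissenters, so $q$ is accepted by round $f+1$.

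When all agents maximize their scores, the comparisons above show that no single move can be profitably changed. The rational moves therefore form a subgame-perfect equilibrium. Since the comparisons are strict, backward induction shows that there is no other. $\square$

*Proof of Theorem 8.* Use the safe and risky actions of Lemma 9. For $\omega\in\{0,1\}$, let $\sigma^\omega$ be the equilibrium provided by $k$-safety.

Call a history *close* if, in each of its rounds, at most one agent sent a message that has probability zero under $\sigma^0$. Since there are at most $k$ rounds, a close terminal history involves at most $k$ such agents. It arises with positive probability when those agents deviate suitably and the rest follow $\sigma^0$. By $k$-safety, the mechanism takes the safe action there with probability one. Expected scores at close terminal histories are therefore the same for both values of $\omega$.

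Now let $\omega=1$. Define $\sigma$ to follow $\sigma^0$ at close histories and $\sigma^1$ at all others. Every extension of a history that is not close is also not close, so $\sigma$ is an equilibrium in those subgames.

At a close history, suppose that one agent deviates for one round and then returns to $\sigma$. Play ends at a close terminal history, as it does without the deviation. The agent's gain is thus the same as its gain from that deviation against $\sigma^0$ when $\omega=0$, which is at most zero.

By the one-shot deviation principle for games of finite length, $\sigma$ is a subgame-perfect equilibrium. It always takes the safe action, although the risky action is best. $\square$
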